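\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Sharp H\"older Stability of Generalized Multi-Source Weber Problems in Almost Every Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the multi-source Weber problem with $k$ centers, compact targets, and costs given by a minimal time function. For every dynamics set, we show that the global solution mapping is upper semicontinuous exactly when no $k-1$ points meet all the targets, and we find the best Lipschitz constant of the optimal value. The main result concerns smooth, positively curved dynamics sets and disjoint targets, which need be neither convex nor smooth. For almost every affine position of the targets, the solution set is H\"older continuous with exponent $1/2$ under arbitrary Hausdorff perturbations. This holds without exception for dynamics satisfying a generic asymmetry condition. For symmetric dynamics the only obstruction is one explicit configuration of three targets. The exponent is sharp and the obstruction does occur. We also obtain the same rate at strict local solutions.
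\end{abstract}

\section{Introduction}

The search for a point with least total distance to given sites goes back to Fermat and Torricelli, and it remains a basic model of location science. If several facilities are placed and each site uses the nearest one, the model becomes the multi-source Weber problem. Variants in which the norm is replaced by a gauge, or the sites by sets, are treated in \cite{DM,JKMR,LNTV}, among others.

The dependence of the solutions on the data has been studied mostly for point targets. For one center and noncollinear points, the Euclidean solution is continuous in the data \cite{Ng}. For squared distances, the solution mapping has a local upper Lipschitz property \cite{CYY}. For gauges, Hai, Long, Nam, and Yen \cite[Theorem~4.6 and Example~4.4]{HLNY} proved upper semicontinuity at pairwise distinct points and showed that lower semicontinuity can fail there.

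The work closest to ours is that of Long, Nam, Tai, and Tammer \cite{LNTT}, who allow arbitrary compact targets. They proved that solutions exist, and that the solution set is compact if and only if the $k$th center lowers the optimal value, which is the case for disjoint targets. They also showed that the optimal value is Lipschitz continuous, that the global solution mapping is upper semicontinuous wherever it is locally bounded, and that the local solution mapping is inner semicontinuous at strict local solutions; see Theorems~4.1, 4.5, 4.9, 5.5, 6.4 and Proposition~6.7 of \cite{LNTT}. These results do not bound how far a solution can move, and they allow global solutions to disappear under small perturbations.

Our main result, Theorem~\ref{main}, addresses both points. Under a curvature assumption on the dynamics, it replaces upper semicontinuity by a two-sided estimate with the sharp exponent $1/2$ for almost every affine position of disjoint compact targets, and it describes the solution set there. It covers symmetric dynamics, apart from one configuration of three targets, and generic asymmetric dynamics without exception. Examples show that none of curvature, disjointness, and the exclusion of that configuration can simply be dropped. For arbitrary dynamics and targets, we also characterize upper semicontinuity (Theorem~\ref{usc}) and determine the best Lipschitz constant of the optimal value (Theorem~\ref{lip}).

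Deriving generic regularity of minimizers from Alexandrov's theorem is an old idea, used by Asplund \cite{As} for metric projections. Generic quadratic growth for semialgebraic problems is studied in \cite{BDL,DIL}, and convex bodies in almost every relative position in \cite[Section~2.3]{Sch}. The description of Weber points as an intersection of cones is due to Durier and Michelot \cite{DM}. The additional work here is to handle centers lying in a target, to exclude degenerate collinear clusters, and to rule out ties between different clusterings.

Section~\ref{pre} states the problem and the assumptions, and Section~\ref{aux} contains auxiliary results. Section~\ref{gen} describes the optimal solutions in almost every position. Section~\ref{val} deals with the optimal value, Section~\ref{stab} with the solution mappings, and Section~\ref{con} concludes.

We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\dist$ for the Euclidean distance. The letter $C$ denotes positive constants that may depend on the unperturbed problem, but not on the perturbation or on the variable point.

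\section{Preliminaries}\label{pre}

Let $F\subset\R^d$ be compact and convex with $0\in\operatorname{int}F$. Let $F^\circ$ be its polar and $\rho(y)=\max_{u\in F^\circ}\ip uy$ its gauge, and put $\|F^\circ\|=\max_{u\in F^\circ}\|u\|$. Let $\K$ be the family of nonempty compact subsets of $\R^d$. We write $d_\K$ for the Hausdorff distance, in any dimension. The minimal time function is
\[
T_F(z,A)=\min_{a\in A}\rho(a-z),\qquad z\in\R^d,\ A\in\K .
\]
Points attaining the minimum are called \emph{nearest points}. The function $T_F(z,A)$ is comparable to $\dist(z,A)$, and it is $\|F^\circ\|$-Lipschitz in each argument because $\rho$ is.

Let $I=\{1,\dots,m\}$ and $J_k=\{1,\dots,k\}$, where $1\le k\le m$. For $\Omega=(\Omega^1,\dots,\Omega^m)\in\K^m$, the problem is to minimize
\[
f_k(x,\Omega)=\sum_{i\in I}\min_{j\in J_k}T_F(x^j,\Omega^i)
\quad\text{over } x=(x^1,\dots,x^k)\in\R^{dk}.
\]
Its optimal value and its sets of global and local solutions are $v_k(\Omega)$, $S_k(\Omega)$, and $S_k^{\rm loc}(\Omega)$. We use the metric $d_{\K^m}(\Omega,\widehat\Omega)=\max_i d_\K(\Omega^i,\widehat\Omega^i)$. The mapping $S_k$ is \emph{upper semicontinuous} at $\Omega$ if each open set containing $S_k(\Omega)$ contains $S_k(\widehat\Omega)$ for all $\widehat\Omega$ near $\Omega$. The \emph{piercing number} $\tau(\Omega)$ is the least size of a set that meets every $\Omega^i$.

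\begin{definition}
The set $F$ is \emph{round} if $\rho$ is differentiable away from $0$ and there are $\kappa,\Lambda>0$ such that
\begin{equation}\label{round}
\kappa\|y-n\|^2\le\rho(y)-\ip{\nabla\rho(n)}y\le\Lambda\|y-n\|^2
\quad\text{for all unit vectors }y,n.
\end{equation}
A round set is \emph{skew} if $\nabla\rho(n)+\nabla\rho(-n)\ne0$ for all unit vectors $n$.
\end{definition}

\begin{remark}
By Taylor's formula and compactness, $F$ is round if its boundary is $C^2$ with positive curvature. For such $F$ the vectors $\nabla\rho(n)+\nabla\rho(-n)$ form a null set. Adding a drift $\ip\beta\cdot$ to $\rho$ shifts them by $2\beta$, so almost every small drift makes the dynamics skew. The gauge of an ellipsoid is a Euclidean norm plus a drift. Hence every ellipsoid is either symmetric about $0$ or skew.
\end{remark}

We identify an affine map $a\mapsto A_ia+b_i$ with the matrix $\theta_i=(A_i,b_i)\in\R^{d\times(d+1)}$, and write $\theta\Omega=(\theta_1\Omega^1,\dots,\theta_m\Omega^m)$. The set of \emph{positions} of $\Omega$ is the open set
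\[
\G=\{\theta\mid \text{all $A_i$ are invertible and the sets $\theta_i\Omega^i$ are pairwise disjoint}\},
\]
equipped with Lebesgue measure. If the targets are pairwise disjoint, then $\G$ contains a neighborhood of the identity.

\begin{definition}
A set $A\in\K$ is \emph{line-regular} if for almost every line $\ell$ that meets $A$ there is $C$ such that
\begin{equation}\label{line}
\dist(y,A\cap\ell)\le C\dist(y,\ell)\quad\text{for all }y\in A.
\end{equation}
\end{definition}

\begin{remark}\label{thin}
If the Hausdorff measure $\mathcal H^{d-1}(A)$ is zero, then all projections of $A$ onto hyperplanes are null, so almost every line misses $A$. If $A$ is convex, then \eqref{line} holds whenever the projection along $\ell$ sends $\ell$ to an interior point of the image of $A$, and the boundary of that image is null. Thus sets of both kinds are line-regular, and so are their finite unions.
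\end{remark}

\section{Auxiliary results}\label{aux}

For $B\subset I$ let $g_B(z,\Omega)=\sum_{i\in B}T_F(z,\Omega^i)$. Let $w_B(\Omega)$ be its minimum over $z$ and $M_B(\Omega)$ its set of minimizers, so that $w_\emptyset=0$ and $M_\emptyset=\R^d$. An \emph{assignment} is a map $\pi:I\to J_k$. Its \emph{clusters} are the sets $\pi^{-1}(j)$, and its cost is $W_\pi=\sum_jw_{\pi^{-1}(j)}$. Let $\Pi(\Omega)$ be the set of assignments of least cost.

\begin{lemma}\label{dec}
Let $\Omega\in\K^m$.
\begin{enumerate}[\rm(a)]
\item $v_k(\Omega)=\min_\pi W_\pi(\Omega)$ and $S_k(\Omega)=\bigcup_{\pi\in\Pi(\Omega)}\prod_{j}M_{\pi^{-1}(j)}(\Omega)$.
\item $\Pi(\widehat\Omega)\subset\Pi(\Omega)$ for all $\widehat\Omega$ near $\Omega$.
\item If $B\neq\emptyset$, then $M_B$ has nonempty compact values and is locally bounded and upper semicontinuous. Each $z\in M_B(\widehat\Omega)$ satisfies
$g_B(z,\Omega)\le w_B(\Omega)+2m\|F^\circ\|d_{\K^m}(\Omega,\widehat\Omega)$.
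\item If $\tau(\Omega)\ge k$, then every $\pi\in\Pi(\Omega)$ is surjective and every solution has distinct centers.
\end{enumerate}
\end{lemma}

\begin{proof}
For $B\ne\emptyset$, the function $g_B$ is coercive in $z$, locally uniformly in $\Omega$, and $m\|F^\circ\|$-Lipschitz in $\Omega$. This gives (c) and the continuity of the finitely many functions $W_\pi$, hence (b). Part (a) follows from $f_k(x,\Omega)=\min_\pi\sum_jg_{\pi^{-1}(j)}(x^j,\Omega)$.

For (d), suppose that $\pi\in\Pi(\Omega)$ omits $j$, and take $x$ in the corresponding product. Since $\tau(\Omega)\ge k$, some $T_F(x^{\pi(i)},\Omega^i)$ is positive. Moving $x^j$ into $\Omega^i$ gives a value below $W_\pi(\Omega)$, which is impossible. If a solution had two equal centers, an optimal assignment could omit one of them.
\end{proof}

Next we recall the duality for point targets; see \cite{DM,JKMR}. For $c=(c^i)_{i\in B}$ put $V(c)=\min_z\sum_i\rho(c^i-z)$, so that $w_B(\Omega)=\min\{V(c)\mid c^i\in\Omega^i\}$. For $u\in F^\circ$ put
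\[
\Delta_u(y)=\rho(y)-\ip uy\ge0,\qquad N(u)=\{y\mid\Delta_u(y)=0\}.
\]
A family $(u_i)_{i\in B}$ in $F^\circ$ is \emph{balanced} if $\sum_iu_i=0$. In that case
\begin{equation}\label{gap}
\sum_i\rho(c^i-z)=\sum_i\ip{u_i}{c^i}+\sum_i\Delta_{u_i}(c^i-z)\quad\text{for all }c,z.
\end{equation}
At a minimizer $z$, the subdifferential sum rule gives a balanced family with $c^i-z\in N(u_i)$ for all $i$. Therefore
\begin{equation}\label{dual}
V(c)=\max\Big\{\sum_i\ip{u_i}{c^i}\ \Big|\ u\text{ is balanced}\Big\}.
\end{equation}
We call a maximizer a \emph{certificate} for $c$. By \eqref{gap}, $c^i-z\in N(u_i)$ for every certificate $u$ and every minimizer $z$.

\begin{lemma}\label{rd}
Let $F$ be round and $u\in F^\circ$.
\begin{enumerate}[\rm(a)]
\item If $u\in\operatorname{int}F^\circ$, then $N(u)=\{0\}$. Otherwise $N(u)=\R_+n(u)$ for a unit vector $n(u)$ with $\nabla\rho(n(u))=u$.
\item $\dist(y,N(u))^2\le C\Delta_u(y)$ for $y$ in any given bounded set.
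\item If $0\ne y\in N(u)$, then $\Delta_u(y+h)\le\Lambda\|h\|^2/\|y\|$ for all $h$.
\item If $u'\in F^\circ$ is near $u$ and $y\in N(u')$, then $\dist(y,N(u))\le\kappa^{-1}\|y\|\,\|u'-u\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $u$ is interior, then $\Delta_{u'}\ge\varepsilon\|\cdot\|$ for some $\varepsilon>0$ and all $u'$ near $u$, and all claims follow. Otherwise a unit outer normal $n$ to $F^\circ$ at $u$ satisfies $u\in\partial\rho(n)=\{\nabla\rho(n)\}$. By \eqref{round},
$\|y\|\Delta_u(y)\ge\kappa\big\|y-\|y\|n\big\|^2$, which gives (a) and (b). Part (c) follows from the upper bound in \eqref{round} and the inequality
\[
\|y\|\,\|y'\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|^2\le\|y-y'\|^2,
\]
applied to $y'=y+h$ if $y'\neq0$. For (d), let $y\ne0$ and $n'=y/\|y\|$. Then
$\kappa\|n'-n\|^2\le\Delta_u(n')+\Delta_{u'}(n)=\ip{u'-u}{n'-n}$.
\end{proof}

Although $\rho$ is not smooth at the origin, $V$ has a quadratic upper bound at every configuration of distinct points.

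\begin{lemma}\label{up}
Let $F$ be round, let $\|c^i-c^l\|\ge2\sigma>0$ for $i\ne l$, and let $u$ be a certificate for $c$. Then, for all $h$,
\[
V(c+h)\le\sum_i\ip{u_i}{c^i+h^i}+4m\Lambda\sigma^{-1}\max_i\|h^i\|^2 .
\]
\end{lemma}

\begin{proof}
Let $z$ be a minimizer for $c$. There is $l$ such that $\|c^i-z\|\ge\sigma$ for all $i\ne l$. Apply \eqref{gap} to $c+h$ and the center $z+h^l$. The term $\Delta_{u_i}(c^i-z+h^i-h^l)$ vanishes for $i=l$, and Lemma~\ref{rd}(c) bounds it for $i\neq l$.
\end{proof}

\section{Generic properties of optimal solutions}\label{gen}

In this section $d\ge2$, the set $F$ is round, and $\Omega\in\K^m$ is arbitrary. We put $\varphi_B(\theta)=w_B(\theta\Omega)$ and $\Phi_\pi(\theta)=W_\pi(\theta\Omega)$.

\subsection{Regular positions}

Let $B\ne\emptyset$ and $a\in\prod_{i\in B}\Omega^i$, and let $u$ be a certificate for $\theta a=(\theta_ia^i)_{i\in B}$. Let $p(a,u)$ be the parameter vector whose $i$th block is $(u_i(a^i)^{\mathsf T},u_i)$ for $i\in B$ and zero otherwise. Lemma~\ref{up} gives
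\begin{equation}\label{semi}
\varphi_B(\theta+\xi)\le V(\theta a)+\ip{p(a,u)}\xi+C\|\xi\|^2,
\end{equation}
where $C$ is independent of $a,u,\xi$ and locally uniform in $\theta\in\G$.

Call $(z,a,u)$ an \emph{optimal system} at $\theta$ if $z\in M_B(\theta\Omega)$, each $\theta_ia^i$ is a nearest point to $z$ in $\theta_i\Omega^i$, and $u$ is a certificate for $\theta a$. Then $V(\theta a)=\varphi_B(\theta)$, this minimum is attained at $z$, and $\theta_ia^i-z\in N(u_i)$. By \eqref{semi}, $p(a,u)$ is a supergradient of $\varphi_B$ at $\theta$. Moreover, $\varphi_B$ is locally semiconcave on $\G$, that is, $\varphi_B-C\|\cdot\|^2$ is locally concave for a suitable local constant $C$.

We use Alexandrov's theorem in the following form \cite[Theorem~14.25]{Vi}. A locally semiconcave function $\varphi$ has, at almost every $\theta$, a gradient and a symmetric matrix $H$ such that
\begin{equation}\label{alex}
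\begin{aligned}
\varphi(\theta+\xi)&=\varphi(\theta)+\ip{\nabla\varphi(\theta)}\xi+\tfrac12\ip{H\xi}\xi+o(\|\xi\|^2),\\
p&=\nabla\varphi(\theta)+H\xi+o(\|\xi\|)
\end{aligned}
\end{equation}
uniformly over the supergradients $p$ of $\varphi$ at $\theta+\xi$.

\begin{definition}
A position $\theta\in\G$ is \emph{regular} if the following hold.
\begin{enumerate}[\rm(G1)]
\item Each $\varphi_B$ satisfies \eqref{alex} at $\theta$, with a matrix $H_B$.
\item If $\xi$ has rational entries and $\ip{\nabla\varphi_B(\theta)}\xi=0$, then $H_B\xi=0$.
\item If $\Phi_\pi(\theta)=\Phi_{\pi'}(\theta)$, then $\Phi_\pi$ and $\Phi_{\pi'}$ have the same gradient and the same Hessian at $\theta$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{ae}
Almost every position is regular.
\end{lemma}

\begin{proof}
Condition (G1) holds on a set of full measure. If a measurable function is differentiable relative to this set, then its derivative vanishes at the density points of its zero set, hence almost everywhere on the zero set. Apply this to the countably many functions $\ip{\nabla\varphi_B}\xi$, to $\Phi_\pi-\Phi_{\pi'}$, and to the components of $\nabla(\Phi_\pi-\Phi_{\pi'})$.
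\end{proof}

\subsection{Solutions of a single cluster}

Fix a regular position $\theta$ and a nonempty set $B\subset I$, and put $\Theta=\theta\Omega$. All optimal systems have $p(a,u)=\nabla\varphi_B(\theta)$. Hence they share the same certificate $\bar u$. We call $i\in B$ \emph{active} if $\bar u_i\ne0$. For active $i$ they also share the same point $a^i=\bar a^i$. Thus $\bar c^i=\theta_i\bar a^i$ is the nearest point in $\Theta^i$ to every $z\in M_B(\Theta)$.

If $l$ is inactive, then $M_B(\Theta)\subset\Theta^l$, since $N(0)=\{0\}$. As the targets are disjoint, $B$ has at most one inactive index. Put
\[
Z_B=\bigcap_{i\text{ active}}\big(\bar c^i-N(\bar u_i)\big)\supset M_B(\Theta).
\]

\begin{lemma}\label{grow}
We have $M_B(\Theta)=Z_B\cap\bigcap_{l\text{ inactive}}\Theta^l$. For $z$ in any given bounded set,
\[
\dist(z,Z_B)^2+\sum_{l\text{ inactive}}\dist(z,\Theta^l)\le C\big(g_B(z,\Theta)-w_B(\Theta)\big).
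\]
\end{lemma}

\begin{proof}
Write $w=w_B(\Theta)$ and $\eta=g_B(z,\Theta)-w$. Let $c=\theta a$ consist of nearest points to $z$, and let $u$ be a certificate for $c$. Since $V(c)\le w+\eta$, relations \eqref{semi} and \eqref{alex} give
\[
\ip{\nabla\varphi_B(\theta)-p(a,u)}\xi\le\eta+C\|\xi\|^2
\]
for $\xi$ in a fixed ball about $0$. As $\eta$ is bounded, optimizing over $\xi$ yields $\|p(a,u)-\nabla\varphi_B(\theta)\|\le C\sqrt\eta$. For active $i$, the identity
\begin{equation}\label{tensor}
\bar u_i(a^i-\bar a^i)^{\mathsf T}=\big(u_i(a^i)^{\mathsf T}-\bar u_i(\bar a^i)^{\mathsf T}\big)-(u_i-\bar u_i)(a^i)^{\mathsf T}
\end{equation}
then shows that $\|c^i-\bar c^i\|\le C\sqrt\eta$.

Fix an optimal system $(\bar z,\bar a,\bar u)$. Let $c_*$ agree with $c$ at the active indices and with $\theta\bar a$ at the inactive one, if any. Then $c_*^i\in\Theta^i$ for all $i$, and Lemma~\ref{up} at $\theta\bar a$ gives
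\[
w\le V(c_*)\le\sum_i\ip{\bar u_i}{c^i}+C\eta .
\]
Since $\sum_i\rho(c^i-z)=w+\eta$, it follows from \eqref{gap} that $\sum_i\Delta_{\bar u_i}(c^i-z)\le C\eta$.

For inactive $l$ we have $\Delta_{\bar u_l}=\rho$, so $\dist(z,\Theta^l)\le C\eta$. For active $i$, Lemma~\ref{rd}(b) gives $\dist(z,\bar c^i-N(\bar u_i))\le C\sqrt\eta$. By Hoffman's theorem \cite{Ho}, the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. Hence $\dist(z,Z_B)\le C\sqrt\eta$.

Finally, if $z\in Z_B$ lies in every inactive target, then
$g_B(z,\Theta)\le\sum_{i\text{ active}}\ip{\bar u_i}{\bar c^i-z}=w$.
\end{proof}

The next lemma describes the translations in the kernel of the Hessian. For active $i$ let $E_i$ be the linear span of $N(\bar u_i)$, so that $\dim E_i\le1$.

\begin{lemma}\label{ker}
Let $\xi$ have blocks $\xi_i=(0,e_i)$, and suppose that $H_B\xi=0$. Then there is $y\in\R^d$ such that $e_i-y\in E_i$ for all active $i\in B$.
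\end{lemma}

\begin{proof}
Take optimal systems $(z_t,a_t,u_t)$ at $\theta+t\xi$, and let $t\downarrow0$. By \eqref{alex}, $p(a_t,u_t)=\nabla\varphi_B(\theta)+o(t)$. For active $i$, this and \eqref{tensor} give $u_{t,i}=\bar u_i+o(t)$ and $a_t^i=\bar a^i+o(t)$. Thus $N(u_{t,i})$ contains a bounded vector of the form $\bar c^i+te_i-z_t+o(t)$. Fix $\bar z\in M_B(\Theta)$. By Lemma~\ref{rd}(d) and the relation $\bar c^i-\bar z\in E_i$,
\[
\dist\big(e_i-(z_t-\bar z)/t,\ E_i\big)\to0 .
\]
The families $(y+y_i)_{i\text{ active}}$ with $y\in\R^d$ and $y_i\in E_i$ form a linear subspace. It is closed, so it contains $(e_i)_{i\text{ active}}$.
\end{proof}

\begin{proposition}\label{types}
The vectors $\bar u_i$, $i\in B$, are distinct, and $B$ has one of the following types.
\begin{enumerate}[\rm(I)]
\item $B=\{l\}$ and $M_B(\Theta)=\Theta^l$.
\item $M_B(\Theta)=Z_B$ is a single point.
\item $B=\{i,i'\}$ and $M_B(\Theta)=Z_B=[\bar c^i,\bar c^{i'}]$.
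\item $B=\{i,i',l\}$, the index $l$ is inactive, $Z_B=[\bar c^i,\bar c^{i'}]$, and $M_B(\Theta)=Z_B\cap\Theta^l$.
\end{enumerate}
If $F$ is skew, types {\rm(III)} and {\rm(IV)} do not occur. For types {\rm(I)--(III)},
\begin{equation}\label{qg}
\dist(z,M_B(\Theta))^2\le C\big(g_B(z,\Theta)-w_B(\Theta)\big)\quad\text{on bounded sets}.
\end{equation}
This also holds for type {\rm(IV)} if the line $\ell$ through $Z_B$ satisfies \eqref{line} with $A=\Theta^l$.
\end{proposition}

\begin{proof}
Suppose that $\bar u_i=\bar u_{i'}$ with $i\ne i'$. Then both indices are active. For rational $e\in\R^d$, let $\xi$ translate target $i$ by $e$ and target $i'$ by $-e$. Then $\ip{\nabla\varphi_B(\theta)}\xi=0$, so $H_B\xi=0$ by (G2). Lemma~\ref{ker} gives $2e\in E_i+E_{i'}=E_i$ for all such $e$, contrary to $d\ge2$.

Let $|B|\ge2$, so that there are at least two active indices, and suppose that $Z_B$ is not a point. Then the sets $N(\bar u_i)$ with $i$ active are rays parallel to one line. They are distinct by Lemma~\ref{rd}(a). So there are exactly two active indices $i,i'$, with $n(\bar u_{i'})=-n(\bar u_i)$ and $\bar u_i+\bar u_{i'}=0$. Hence $F$ is not skew and $Z_B=[\bar c^i,\bar c^{i'}]$. This proves the classification.

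For types (I)--(III), estimate \eqref{qg} follows from Lemma~\ref{grow}. For type (IV) we may assume that $\eta=g_B(z,\Theta)-w_B(\Theta)$ is small. By Lemma~\ref{grow} and \eqref{line}, some $y\in\Theta^l\cap\ell$ lies within $C\sqrt\eta$ of both $z$ and $Z_B$. The endpoints of $Z_B$ are at a positive distance from $\Theta^l$, so $y\in Z_B$. Thus $y\in M_B(\Theta)$.
\end{proof}

The line in type (IV) is chosen by the optimization and may depend on $\theta_l$. Nevertheless, it avoids any prescribed null set.

\begin{lemma}\label{lines}
For each $l\in I$ let $\mathcal N_l$ be a null set of lines. For almost every $\theta\in\G$, every set $B$ of type {\rm(IV)}, with inactive index $l$ and line $\ell$, satisfies $\theta_l^{-1}\ell\notin\mathcal N_l$.
\end{lemma}

\begin{proof}
Fix $B=\{i,i',l\}$, and let $Y$ be the measurable set of regular positions at which $l$ is inactive in $B$. For $\theta\in Y$ let $\ell(\theta)$ be the line through $\bar c^i$ and $\bar c^{i'}$, and put $\Psi(\theta)=\theta_l^{-1}\ell(\theta)$. The line $\ell(\theta)$ is a smooth function of $\theta_i$, $\theta_{i'}$, and $\nabla\varphi_B(\theta)$. By \eqref{alex}, $\Psi$ is differentiable relative to $Y$.

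On $Y$ the $l$th block of $\nabla\varphi_B$ vanishes. By (G2), $H_B\xi=0$ for every $\xi$ supported in that block. In these directions, the derivative of $\Psi$ is therefore that of $\theta_l\mapsto\theta_l^{-1}\ell$ with $\ell$ fixed. It is surjective, because the affine group acts transitively on lines.

By \cite[3.1.8]{Fe}, $Y$ is a countable union of measurable sets on which $\Psi$, read in a chart, is Lipschitz. The derivative of a Lipschitz extension agrees with that of $\Psi$ almost everywhere on such a set, so its Jacobian is positive there. By the coarea formula \cite[3.2.11]{Fe}, the integral of this Jacobian over the preimage of a null set is zero. Hence $\Psi^{-1}(\mathcal N_l)$ is null.
\end{proof}

\subsection{Uniqueness of the optimal clustering}

Let $\theta$ be regular and $\Theta=\theta\Omega$. Since $\tau(\Theta)=m\ge k$, Lemma~\ref{dec}(d) applies. By (G3), all the functions $\Phi_\pi$ with $\pi\in\Pi(\Theta)$ have the same gradient at $\theta$. Hence the vector $\bar u_i$, computed in the cluster of $\pi$ that contains $i$, does not depend on $\pi\in\Pi(\Theta)$. The same holds for $\bar c^i$ when $i$ is active.

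\begin{proposition}\label{uniq}
All assignments in $\Pi(\Theta)$ induce the same partition of the active indices.
\end{proposition}

\begin{proof}
Let $\pi,\pi'\in\Pi(\Theta)$, and take solutions $x,x'$ in the corresponding products of Lemma~\ref{dec}(a). Form a bipartite graph with the centers of $x$ on one side and those of $x'$ on the other. Centers on opposite sides count as different vertices even if they coincide as points. Join $x^j$ to $x'^r$ if $\pi^{-1}(j)\cap\pi'^{-1}(r)$ contains active indices, and say that the edge \emph{carries} these indices. We must show that all degrees are at most one.

\emph{Step 1: Arrows.} For active $i$ and $j\ne\pi(i)$ we claim that
\begin{equation}\label{strict}
\rho(\bar c^i-x^j)\ge T_F(x^j,\Theta^i)>T_F(x^{\pi(i)},\Theta^i)=\rho(\bar c^i-x^{\pi(i)}).
\end{equation}
If the strict inequality failed, reassigning $i$ to $j$ would give another optimal assignment whose product contains $x$. Both centers would then lie in $\bar c^i-N(\bar u_i)$ and have the same value of $\rho(\bar c^i-\cdot)$. They would coincide, contrary to Lemma~\ref{dec}(d). The same claim holds for $x'$.

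Draw an arrow from a vertex $z$ to a vertex $z'$ if $z'$ is the unique minimizer of $\rho(z-\cdot)$ on the side opposite to $z$. Each vertex emits at most one arrow. Suppose that the edge $zz'$ carries $i$. Both ends lie in $\bar c^i-N(\bar u_i)$, so we can name them in such a way that $z\in[z',\bar c^i]$. For any other vertex $z''$ on the side of $z'$, inequality \eqref{strict} gives
\[
\rho(z-z'')\ge\rho(\bar c^i-z'')-\rho(\bar c^i-z)>\rho(\bar c^i-z')-\rho(\bar c^i-z)=\rho(z-z').
\]
So there is an arrow from $z$ to $z'$. Thus every edge has an arrow. An edge that carries two indices with opposite rays has arrows in both directions.

\emph{Step 2: Vertices of degree at least two.} The common Hessian of $\Phi_\pi$ and $\Phi_{\pi'}$ is block diagonal for both partitions, hence for their common refinement. By (G2) and balance, it annihilates every simultaneous translation of the targets in $B=\pi^{-1}(j)$. Therefore $H_B$ annihilates every simultaneous translation of the targets in $B\cap\pi'^{-1}(r)$ alone.

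Suppose that $x^j$ has degree at least two. Let $D$ be the set of indices carried by one of its edges, and let $D'\neq\emptyset$ consist of the other active indices in $B$. Lemma~\ref{ker} yields
\[
\bigcap_{i\in D}E_i+\bigcap_{i\in D'}E_i=\R^d .
\]
This is impossible for $d\ge3$. For $d=2$, the rays of $D$ are parallel to one line and those of $D'$ to a different line. Since this applies to each edge at $x^j$, the degree is exactly two. The rays in a cluster are distinct by Proposition~\ref{types}. So each of the two edges carries either one index or two indices with opposite rays. The same conclusions hold on the other side of the graph.

\emph{Step 3: Counting.} A component with a vertex of degree two is a path with $q\ge2$ edges or a cycle, and Step~2 applies to all of its edges.

In a path, balance at the end vertices forces each end edge to carry two indices. The $q+1$ vertices then emit at least $q+2$ arrows, which is impossible.

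In a cycle, each edge has exactly one arrow and each vertex emits exactly one. Number the vertices cyclically so that the arrows go from $z_s$ to $z_{s+1}$. By Step~1, the edge $z_sz_{s+1}$ carries a single index $i_s$, and $z_s-z_{s+1}$ is a positive multiple of $n(\bar u_{i_s})$. Balance gives $\bar u_{i_{s+1}}=-\bar u_{i_s}$. Hence the directions $n(\bar u_{i_s})$ alternate between two vectors, which are linearly independent by Step~2. This contradicts $\sum_s(z_s-z_{s+1})=0$.
\end{proof}

\section{The Lipschitz constant of the optimal value function}\label{val}

In this section $F$ and $d$ are arbitrary. The function $v_k$ is $m\|F^\circ\|$-Lipschitz by \cite[Theorem~5.5]{LNTT}. To find the best constant, let $\lambda(n)$ be the maximum of $\sum_{i=1}^n\|u_i\|$ over balanced families of $n$ vectors.

\begin{theorem}\label{lip}
The least Lipschitz constant of $v_k$ on $\K^m$ is
\[
L=\max\{\lambda(n_1)+\dots+\lambda(n_k)\mid n_j\ge1,\ n_1+\dots+n_k=m\}.
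\]
For the Euclidean unit ball and $d\ge2$, it equals $\min\{m,2(m-k)\}$.
\end{theorem}

\begin{proof}
By \eqref{dual}, $|V(c)-V(\hat c)|\le\lambda(|B|)\max_i\|c^i-\hat c^i\|$, so $w_B$ is $\lambda(|B|)$-Lipschitz. Splitting a cluster does not raise the cost. Hence $v_k$ is the minimum of $W_\pi$ over surjective $\pi$, and it is $L$-Lipschitz.

Conversely, choose $\pi$ and balanced families $(u_i)$ on its clusters with $\sum_i\|u_i\|=L$. Take distinct points $z^1,\dots,z^k$ and unit vectors $e_i$ with $\ip{u_i}{e_i}=\|u_i\|$. Put $\Omega_t^i=\{z^{\pi(i)}+te_i\}$. Then $v_k(\Omega_0)=0$, and $\Pi(\Omega_0)$ consists of the relabelings of $\pi$. For small $t>0$, Lemma~\ref{dec}(b) and \eqref{dual} give $v_k(\Omega_t)=W_\pi(\Omega_t)\ge tL$.

In the Euclidean case, $\lambda(1)=0$ and $\lambda(n)=n$ for $n\ge2$. The least possible number of singleton clusters is $\max\{0,2k-m\}$.
\end{proof}

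\section{Stability of solution mappings}\label{stab}

\subsection{Global solution mappings}

The implication (c)$\Rightarrow$(d) below is \cite[Theorem~6.4]{LNTT}. We show that its hypothesis is necessary and can be read off from the targets.

\begin{theorem}\label{usc}
For every $F$ and every $\Omega\in\K^m$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\tau(\Omega)\ge k$.
\item $S_k(\Omega)$ is compact.
\item $S_k$ is uniformly bounded near $\Omega$.
\item $S_k$ is upper semicontinuous at $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), all optimal assignments are surjective, and Lemma~\ref{dec}(a)--(c) gives (b), (c), and (d).

Now let $r=\tau(\Omega)<k$, and let $X$ be the set of $r$-tuples that meet all targets. By minimality of $r$, each component of such a tuple lies in a target, so $X$ is compact. We have $v_k(\Omega)=0$ and $X\times\R^{d(k-r)}\subset S_k(\Omega)$. Thus (b) and (c) fail.

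Fix a unit vector $e$, and let $x\in X$ maximize $\sum_j\ip e{x^j}$. The point
\[
y_n=(x^1+e/n,\dots,x^r+e/n,ne,\dots,ne)
\]
is a solution for the targets $\Omega^i+e/n$. Its first $r$ components do not form a tuple in $X$, and $ne$ lies in no $\Omega^i$ for $n\ge n_0$, say. Hence the closed set $\{y_n\mid n\ge n_0\}$ is disjoint from $S_k(\Omega)$. Its complement shows that (d) fails.
\end{proof}

\begin{definition}
A \emph{pierced triple} of $\Theta\in\K^m$ is a three-element cluster $B=\{i,i',l\}$ of an assignment in $\Pi(\Theta)$ with the following property: some $z\in M_B(\Theta)\cap\Theta^l$ lies on a segment joining nearest points to $z$ in $\Theta^i$ and $\Theta^{i'}$.
\end{definition}

For instance, there is no pierced triple if no line meets three targets. We can now state the main result.

\begin{theorem}\label{main}
Let $d\ge2$, let $F$ be round, and let $\Omega\in\K^m$ be arbitrary. For almost every $\theta\in\G$, there are $C,\delta_0>0$ such that the following hold for $\Theta=\theta\Omega$ and all $\widehat\Omega\in\K^m$ with $\delta=d_{\K^m}(\widehat\Omega,\Theta)\le\delta_0$.
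\begin{enumerate}[\rm(a)]
\item Assume one of the following conditions:
\begin{enumerate}[\rm(i)]
\item $F$ is skew;
\item $F=-F$ and $\Theta$ has no pierced triple;
\item $F=-F$ and $\mathcal H^{d-1}(\Omega^i)=0$ for all $i$.
\end{enumerate}
Then
\begin{equation}\label{two}
d_\K\big(S_k(\widehat\Omega),S_k(\Theta)\big)\le C\sqrt\delta .
\end{equation}
Moreover, up to the order of the centers, $S_k(\Theta)$ is a single product $M_1\times\dots\times M_k$. Each factor is a point, a target served by a center of its own, or, only when $F=-F$, a shortest segment between two targets.
\item If $\Theta$ has no pierced triple, or if all $\Omega^i$ are line-regular, then
\begin{equation}\label{one}
\dist(x,S_k(\Theta))\le C\sqrt\delta\quad\text{for all }x\in S_k(\widehat\Omega).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mathcal H^{d-1}(\Omega^l)=0$, let $\mathcal N_l$ consist of the lines that meet $\Omega^l$; see Remark~\ref{thin}. For any other line-regular $\Omega^l$, let it consist of the lines that meet $\Omega^l$ and violate \eqref{line}. In the remaining cases let $\mathcal N_l=\emptyset$. By Lemmas~\ref{ae} and~\ref{lines}, almost every $\theta$ is regular and satisfies the conclusion of Lemma~\ref{lines}. Fix such a position.

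Under each condition in (a), no cluster of an optimal assignment has type (IV). This follows from Proposition~\ref{types} in case (i), from the definition of a pierced triple in case (ii), and from Lemma~\ref{lines} in case (iii). In (b), either there is no such cluster, or its line satisfies \eqref{line}, which is an affinely invariant property. In all cases, \eqref{qg} holds for every cluster $B$ of every $\pi\in\Pi(\Theta)$. By Lemma~\ref{dec}(c),
\begin{equation}\label{cl}
\dist(z,M_B(\Theta))\le C\sqrt\delta\quad\text{for all }z\in M_B(\widehat\Omega).
\end{equation}
With Lemma~\ref{dec}(a) and (b), this proves \eqref{one} under the hypotheses of either part. From now on we assume those of (a).

Let $\pi,\pi'\in\Pi(\Theta)$. By Proposition~\ref{uniq}, their clusters of size at least two correspond to each other through their active indices. Corresponding clusters have the same set $Z_B=M_B(\Theta)$.

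Suppose that $\{l\}$ is a cluster of $\pi$, while $l$ belongs to a larger cluster $B'$ of $\pi'$. Then $l$ is inactive, so $M_{B'}(\Theta)\subset\Theta^l$. Moving $l$ to the cluster of $\pi$ that corresponds to $B'$ costs nothing. This gives an optimal assignment that is not surjective, contrary to Lemma~\ref{dec}(d). So $\pi$ and $\pi'$ have the same singleton clusters. Hence their products in Lemma~\ref{dec}(a) agree up to order, and Proposition~\ref{types} gives the stated form of $S_k(\Theta)$.

To complete the proof of \eqref{two}, choose $\pi\in\Pi(\widehat\Omega)\subset\Pi(\Theta)$. Both solution sets are invariant under permutations of the centers. It therefore suffices to show, for each cluster $B$ of $\pi$, that every point of $M_B(\Theta)$ is within $C\sqrt\delta$ of $M_B(\widehat\Omega)$. For type (I) this follows from $M_{\{l\}}(\widehat\Omega)=\widehat\Omega^l$, and for type (II) from \eqref{cl}.

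For type (III) we have $F=-F$. Let $(\hat c^i,\hat c^{i'})\in\widehat\Omega^i\times\widehat\Omega^{i'}$ minimize $\rho(\hat c^i-\hat c^{i'})$. By the triangle inequality, $[\hat c^i,\hat c^{i'}]\subset M_B(\widehat\Omega)$. By \eqref{cl}, there is $z\in M_B(\Theta)$ with $\|z-\hat c^i\|\le C\sqrt\delta$. Since $\dist(\hat c^i,\Theta^i)\le\delta$, we have
\[
\rho(\bar c^i-z)=T_F(z,\Theta^i)\le C\sqrt\delta .
\]
Thus $\|\hat c^i-\bar c^i\|\le C\sqrt\delta$, and likewise for $i'$. The segments $[\hat c^i,\hat c^{i'}]$ and $[\bar c^i,\bar c^{i'}]$ are therefore within $C\sqrt\delta$ of each other.
\end{proof}

The following examples, all with $k=1$, show the limits of Theorem~\ref{main}.

\begin{example}[The exponent is sharp]
Let $F$ be the unit ball, $\Omega^1$ a point, and $\Omega^2$ a ball. In every position, $\Theta^1=\{q\}$, the set $\Theta^2$ is an ellipsoid, and $S_1(\Theta)=[q,c]$, where $c$ is the projection of $q$ onto $\Theta^2$. For a unit vector $e\perp c-q$ there are boundary points $c_t=c+te+O(t^2)$, and $\|c_t-q\|=\|c-q\|+O(t^2)$. Add to $\Theta^2$ the point of $[q,c_t]$ at distance $\|c-q\|$ from $q$. Then $\delta=O(t^2)$, while the added point is a solution at distance at least $t-O(t^2)$ from $[q,c]$. So no exponent above $1/2$ is valid in any position.
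\end{example}

\begin{example}[Pierced triples and overlaps]
Let $F$ be the unit disc, $\Omega^1=\{(0,-3)\}$, and $\Omega^2=\{(0,3)\}$. Let $Z$ be the segment joining $\Theta^1$ and $\Theta^2$. If $Z$ meets $\Theta^3$, then $S_1(\Theta)=Z\cap\Theta^3$.

First let $\Omega^3$ be the unit disc. For all $\theta$ near the identity, $S_1(\Theta)$ is a chord. Replacing $\Theta^3$ by a fine finite net with exactly one point on $Z$ shrinks the solution set to that point. So \eqref{two} fails on an open set of positions. The same happens for two discs with overlapping interiors, if they are replaced by nets with exactly one common point.

Next let
\[
\Omega^3=\big([-1,1]\times\{0\}\big)\cup\{(j2^{-n},1/n)\mid n\ge1,\ j\in\mathbb Z,\ |j|\le2^n\}.
\]
For almost every $\theta$ near the identity, the segment $\theta_3^{-1}Z$ meets $\Omega^3$ only at height $0$. Add to $\Theta^3$ the image of the point of this segment at height $1/n$. Then $\delta\le C2^{-n}$, and a solution appears at distance at least $1/(Cn)$ from $S_1(\Theta)$. So \eqref{one} fails for every positive exponent, on a set of positions of positive measure.
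\end{example}

\begin{example}[General dynamics sets]\label{wild}
Let $F\subset\R^3$ be the convex hull of the cylinder $\{y_1^2+y_2^2\le1,\ |y_3|\le1\}$ and the points $(\cos\alpha,\sin\alpha,\pm(1+1/n))$ with $n\geq1$ and $\alpha\in2^{-n}\pi\mathbb Z$. Then $F=-F$. The face of $F$ exposed by $u=(\cos\alpha,\sin\alpha,0)$ is a vertical segment of half-length $h(\alpha)$. Here $h=1$ almost everywhere, and $h\ge1+1/n$ on $2^{-n}\pi\mathbb Z$.

Take two point targets $q$ and $q'=q+r(\cos\alpha,\sin\alpha,s)$ with $r>0$ and $|s|<1$. By \eqref{gap}, the solution set is the parallelogram $(q+N(u))\cap(q'-N(u))$. Its top vertex has height $q_3+r(h(\alpha)+s)/2$. If $h(\alpha)=1$, a change of $\alpha$ by at most $2^{-n}\pi$ raises this height by at least $r/(2n)$. Again, no H\"older estimate holds on a set of positions of positive measure.
\end{example}

\subsection{Local solution mappings}

The next theorem gives a rate for the inner semicontinuity established in \cite[Proposition~6.7]{LNTT} and, for point targets, in \cite[Theorem~5.2]{HLNY}.

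\begin{theorem}
Let $d\ge2$ and let $F$ be round. Assume that $F$ is skew or that all $\Omega^i$ are line-regular. For almost every $\theta\in\G$, every strict local minimizer $\bar x$ of $f_k(\cdot,\Theta)$, where $\Theta=\theta\Omega$, satisfies
\[
\|x-\bar x\|^2\le C\big(f_k(x,\Theta)-f_k(\bar x,\Theta)\big)
\quad\text{and}\quad
\dist\big(\bar x,S_k^{\rm loc}(\widehat\Omega)\big)\le C\,d_{\K^m}(\widehat\Omega,\Theta)^{1/2}
\]
for all $x$ near $\bar x$ and all $\widehat\Omega$ near $\Theta$, with $C$ depending on $\bar x$.
\end{theorem}

\begin{proof}
Call $\Omega_*\in\K^m$ a \emph{piece} if $\Omega_*^i=\Omega^i\cap U_i$, where the $U_i$ are closed balls with rational centers and radii. There are countably many pieces. Hence almost every $\theta\in\G$ is regular for all of them. In the line-regular case we also apply Lemma~\ref{lines} to every piece, taking for $\mathcal N_l$ the exceptional lines of the whole set $\Omega^l$. Fix such a position.

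Near $\bar x$, the function $f_k(x,\Theta)$ is the minimum of those sums $\sum_jg_{\pi^{-1}(j)}(x^j,\Theta)$ that equal $f_k(\bar x,\Theta)$ at $\bar x$. Each of them has a strict local minimum at $\bar x$. So it suffices to prove quadratic growth of $g_B(\cdot,\Theta)$ at a strict local minimizer $\bar z$. Let $U$ be an open ball about $\bar z$ on which $\bar z$ is the only minimizer.

Let $\theta a$ be any selection of nearest points to $\bar z$. The convex function $\sum_{i\in B}\rho(\theta_ia^i-\cdot)$ majorizes $g_B(\cdot,\Theta)$ and equals it at $\bar z$, so $\bar z$ is its only minimizer. Choose a piece with $a^i\in\operatorname{int}U_i$ for $i\in B$, and put $\Theta_*=\theta\Omega_*$. If these balls are small, Lemma~\ref{dec}(c) gives $M_B(\Theta_*)\subset U$. Since $g_B(\cdot,\Theta_*)\ge g_B(\cdot,\Theta)$ with equality at $\bar z$, it follows that $M_B(\Theta_*)=\{\bar z\}$. We also take the diameters of the sets $\theta_iU_i$, $i\in B$, smaller than all distances between the targets.

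We claim that \eqref{qg} holds for $\Theta_*$. By Proposition~\ref{types}, only type (IV) needs attention. In that case $\bar z=\theta_la^l$, so $\Theta^l_*$ and $\Theta^l$ coincide near $\bar z$. By the bound on the diameters, $\Theta_*^l\cap\ell=\Theta_*^l\cap Z_B=\{\bar z\}$. Inequality \eqref{line} holds for $\Theta^l$, and hence for the points of $\Theta_*^l$ near $\bar z$. The remaining points of $\Theta_*^l$ stay at a positive distance from $\ell$. So \eqref{line} holds for $\Theta_*^l$, which proves the claim.

The selections $a$ form a compact set. Finitely many of the sets $\prod_{i\in B}\operatorname{int}U_i$ cover it, and they also cover the selections belonging to all $z$ near $\bar z$. Thus, near $\bar z$, the function $g_B(\cdot,\Theta)$ is the minimum of finitely many functions $g_B(\cdot,\Theta_*)$. They have the same value at $\bar z$ and grow quadratically there. This proves the first inequality.

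Finally, let $\hat x$ minimize $f_k(\cdot,\widehat\Omega)$ on a small fixed closed ball about $\bar x$. The first inequality gives $\|\hat x-\bar x\|^2\le2Cm\|F^\circ\|d_{\K^m}(\widehat\Omega,\Theta)$. For $\widehat\Omega$ near $\Theta$, the point $\hat x$ is therefore interior to the ball and belongs to $S_k^{\rm loc}(\widehat\Omega)$.
\end{proof}

\section{Conclusion}\label{con}

The piercing number of the targets decides whether the global solution mapping is upper semicontinuous. For round dynamics that are skew or symmetric, this mapping is H\"older continuous with the sharp exponent $1/2$ at almost every disjoint position of arbitrary compact targets, apart from pierced triples in the symmetric case. Example~\ref{wild} rules out such a rate for general gauges. Our rate results do not cover polyhedral gauges or the $\ell_p$ norms with $p\ne2$, and we leave the generic exponent for these open.

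\end{document}
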